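\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}

\title{How hard is a network epidemic to eliminate?\\
\large Prize-collecting bounds for bounded degrees and budgets above $\sqrt n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An SIS epidemic spreads on a bounded-degree graph whose $n$ nodes are all
initially infected, and a controller distributes a total curing rate $r$ among
the nodes. We bound the optimal expected time to extinction from both sides, on
every such graph, for budgets that exceed $\sqrt n$ by a polylogarithmic factor.
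Recursive sparsest cuts assign a prize to each node that is too well connected
for the budget, and a toll to each edge that does not join two such nodes. The
logarithm of the optimal time is at least the largest net gain of a walk and at
most the largest net gain of a tree. This holds up to an additive $\ln n$ and a
change of the budget by factors polylogarithmic in $n/r$. The two gains differ by
at most a doubling of the tolls.

For graphs with CutWidth $W\ge n^{1/2+\epsilon}$, we obtain a necessary and
sufficient condition for the time to be exponential in $n$ at some budget within
a polylogarithmic factor of $W$. On chains of expanders the bounds agree to first
order and reveal a second phase transition, at a budget polynomially smaller than
$W$. We also show that the upper bound fails for budgets a polylogarithmic factor
below $\sqrt n$.
\end{abstract}

\section{Introduction.}

This paper is about the time needed to eliminate an epidemic from a network when
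curing resources are scarce. Drakopoulos, Ozdaglar, and Tsitsiklis
\cite{DOT17} asked for criteria that tell when this time is exponential in the
size of the network, even under the best dynamic policy. They answered the
question for bounded-degree graphs of linear CutWidth. They left smaller
CutWidths open, and conjectured that a budget well below the CutWidth always
forces an exponential time.

Once the CutWidth is sublinear, one must also ask what the exponent is. A network
may contain many well-connected regions, each of which can be cleared only by
luck. If the controller can protect the regions that it has cleared, the waiting
times add, and the worst region determines the exponent. If it cannot, the
waiting times multiply. The CutWidth does not distinguish between these cases. We
identify quantities that do, for budgets somewhat larger than $\sqrt n$.

\subsection{Preview of the model.}

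Each node is healthy or infected, and an infected node infects each healthy
neighbor at rate one. A controller who observes the state chooses curing rates
whose sum is at most $r$. The degrees are at most a constant $\Delta$, and all
$n$ nodes are infected at the start. We write $T(r)$ for the least expected time
to extinction and $W$ for the CutWidth.

\subsection{Main contribution.}

We split the graph recursively along sparsest cuts. The \emph{thickness} $s(v)$
of a node is the largest normalized cut among the splits that involve it. Given a
threshold $x$, a node with $s(v)\ge x$ is \emph{hard} and carries the prize
$\ln(s(v)/x)$. An edge between two hard nodes is free, and every other edge
carries the toll $\ln x$. Let $\Psi(x)$ and $\Phi(x)$ be the largest values of
prizes minus tolls over walks and over trees, respectively. For
$C\sqrt n\ln n\le x\le n$, with $C=C(\Delta)$ and $n$ large, Theorem~\ref{th:main}
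states that
\[
T\Big(\frac{x}{2^{13}L^2}\Big)\ge e^{\Psi(x)},\qquad
T\big(2^8\Delta Lx\big)\le \frac nx\,e^{\Phi(x)},\qquad
\text{where } L=11+\log_2\frac{\Delta n}{x}.
\]
A prize measures the luck that the controller needs to cure a node. A toll
measures the luck that the epidemic needs to advance one step against the whole
budget. The upper bound comes from an explicit policy, which sometimes gives up
territory in order to defend a smaller cut.

When $W\ge n^{1/2+\epsilon}$, it follows that some budget
$W/\mathrm{polylog}\,n$ forces a time $e^{\Omega(n)}$ if and only if
$\Phi(x)=\Omega(n)$ for some $x=W/\mathrm{polylog}\,n$
(Corollary~\ref{cor}). When walks do as well as trees, the theorem can give
$\ln T(r)$ to first order, as we illustrate on chains of expanders.

The result has three limitations. It loses logarithmic factors in the budget, so
it does not settle the constant-factor conjectures of \cite{DOT17}. Its two
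bounds can differ by a doubling of the tolls. Finally, it does not cover budgets
below $\sqrt n$. Proposition~\ref{prop} shows that the upper bound is false
there.

\subsection{Related literature.}

Borgs, Chayes, Ganesh, and Saberi \cite{BCGS} proved exponential lower bounds on
expanders. The CURE policy of \cite{DOT14} achieves expected time $O(n/r)$ when
$r\ge4W$ and $r\ge16\Delta\log_2n$. Lower bounds for linear CutWidth appear in
\cite{DOT15,DOT17}; the second of these papers also treats general initial sets,
which we do not. Later work considers fixed priority orders \cite{SKV}, imperfect
observations \cite{HC}, and efficient computation of curing orders \cite{Yi}; see
\cite{Anand} for a recent approximation of the CutWidth. We know of no earlier
two-sided estimate for general graphs in the regime of slow extinction.

Without control, and above the critical infection rate of the line, the epidemic
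survives for an exponential time on every connected bounded-degree graph
\cite{MMVY}; see also \cite{SV}. Under control, long paths act as barriers
instead. Subdividing edges also matters in the deterministic search game of
Bernshteyn and Lee \cite{BL}.

Several ideas below are borrowed. Ordering nodes by recursive cuts goes back to
Leighton and Rao \cite{LR}, and $\Phi$ is the net-worth form of the
prize-collecting Steiner tree problem \cite{GW,JMP}. The proof of
Lemma~\ref{l:line} is a one-sided, rigorous use of the strong-disorder decimation
rules of statistical physics \cite{Fisher,HIV}. Lemma~\ref{l:tree} combines a
comparison in the spirit of Kuulasmaa \cite{K} with the device of postponing
recoveries, used on trees in \cite{BNNS}. Our sweeps adapt the CURE policy.

\subsection{Outline of the paper.}

Section~\ref{s:model} describes the model, and Section~\ref{s:graph} the graph
quantities. Section~\ref{s:main} states the results and reduces the theorem to
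four lemmas, proved in Sections~\ref{s:line}--\ref{s:policy}.
Section~\ref{s:sharp} treats budgets below $\sqrt n$, and Section~\ref{s:con}
lists open problems.

\section{The Model.}\label{s:model}

We use the model of \cite{DOT17}. The graph $G=(V,E)$ is undirected, has $n\ge2$
nodes, and has degrees at most $\Delta$. Let $I_t$ be the infected set at time
$t$, with $I_0=V$. A healthy node becomes infected at a rate equal to its number
of infected neighbors. An infected node $v$ recovers at rate $\rho_v(t)\ge0$,
where
\[
\sum_{v\in V}\rho_v(t)\le r .
\]
A \emph{policy} chooses these rates from the past, possibly with independent
randomization. Let $\tau$ be the first time at which $I_t=\emptyset$, and let
$T(r)$ be the infimum of $\E[\tau]$ over policies. The function $T$ is
nonincreasing. Since every node must recover, $T(r)\ge n/r$.

Implicit constants may depend on $\Delta$. The \emph{drift} of a process is its
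conditional expected rate of change.

\section{Graph theoretic preliminaries.}\label{s:graph}

\subsection{Notation and terminology.}

As in \cite{DOT17}, a \emph{bag} is a subset of $V$, and its \emph{cut} $c(A)$ is
the number of edges leaving it. For $A\subseteq P$, let $c_P(A)$ count the edges
between $A$ and $P\setminus A$. We write $A+v$ and $A-v$ for adding and removing
an element. The CutWidth $W$ is the minimum, over orders of $V$, of the largest
cut of a final segment.

\subsection{Splitting trees and thickness.}

\begin{definition}
A \emph{splitting tree} is obtained by dividing $V$ into two nonempty parts and
continuing in each part until only singletons remain. The bags that arise are its
\emph{cells}. If a cell $P$ is divided into $P'$ and $P''$, put
\[
\sigma(P)=\frac{|P|\,c_P(P')}{\min\{|P'|,|P''|\}} .
\]
Singletons have $\sigma=0$. The tree is \emph{$\alpha$-accurate} if, for every
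cell $P$ and every $A\subseteq P$,
\begin{equation}\label{eq:acc}
c_P(A)\ge\frac{\sigma(P)}{\alpha}\cdot\frac{\min\{|A|,|P\setminus A|\}}{|P|}.
\end{equation}
The \emph{thickness} $s(v)$ is the largest $\sigma(P)$ among cells that contain
$v$. Let $s^*=\max_vs(v)$.
\end{definition}

Choosing each split to minimize $\sigma$ gives a $1$-accurate tree. The algorithm
of Arora, Rao, and Vazirani \cite{ARV} approximates edge expansion within
$O(\sqrt{\log n})$, and so gives an $O(\sqrt{\log n})$-accurate tree in polynomial
time. We fix an $\alpha$-accurate tree, with $\alpha\ge1$, and order $V$ so that
every cell is an interval. Put
\[
L(x)=11+\log_2(\Delta n/x).
\]
The following elementary facts are proved in the Appendix.

\begin{lemma}\label{l:thick}
Let $0<x\le\Delta n$.
\begin{enumerate}
\item[(i)] A cell with $\sigma(P)\ge x$ has at least $x/\Delta$ nodes. It induces
a connected graph of diameter at most $4\alpha\Delta|P|(\ln n)/x$.
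\item[(ii)] The bag of nodes that follow $v$, with or without $v$ itself, has cut
at most $L(x)\max\{s(v),x\}$.
\item[(iii)] If $G$ has an edge, then $s^*/(3\alpha)\le W\le s^*L(s^*)$.
\end{enumerate}
\end{lemma}

\subsection{Prizes and tolls.}

\begin{definition}
Let $x\ge1$. A node is \emph{hard} if $s(v)\ge x$. Its \emph{prize} is
$\ln(s(v)/x)$ if it is hard, and zero otherwise. The \emph{toll} of an edge is
zero if both ends are hard, and $\ln x$ otherwise.

The \emph{gain} of a tree in $G$ is the sum of its prizes minus the sum of its
tolls. A walk collects the prize of each visited node once, and pays a toll at
every traversal of an edge. Let $\Phi(x)$ be the largest gain of a tree, and
$\Psi(x)$ the largest gain of a walk.
\end{definition}

A single node counts as a tree and as a walk, and walks need not be closed. Both
functions are nonnegative and nonincreasing.

\begin{lemma}\label{l:compare}
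We have $\Psi(x)\le\Phi(x)$. If $x'=x^2/(3\alpha W)$ satisfies $1\le x'\le x$,
then $\Psi(x')\ge2\Phi(x)$.
\end{lemma}

\begin{proof}
The edges of a walk contain a tree that spans its nodes, which gives the first
claim. Conversely, every tree is covered by a walk that uses each edge twice.
Passing from $x$ to $x'$ raises no toll. It at least doubles every prize, because
$s(v)\le3\alpha W$ implies $s(v)/x'\ge(s(v)/x)^2$.
\end{proof}

\paragraph{Example.}
Fix $\beta>0$. Form a chain of cubic expanders with $k$ nodes each, in which
every expander is followed by a path of $\lceil\beta k\rceil$ nodes. Then
$W=\Theta(k)$. Splitting a connected cell along a single edge, with a constant
fraction of the cell on each side, has $\sigma=O(1)$ and satisfies
\eqref{eq:acc} with $\alpha=O(1)$. Such splits isolate the expanders and break up
the paths. Inside the expanders we use optimal splits. The thickness is then
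$\Theta(k)$ on the expanders and $O(1)$ on the paths. When $1\ll x\ll k$, each
expander carries the prize $k\ln(k/x)+O(k)$ and each path the toll
$(\beta k+O(1))\ln x$. A walk need not cross any path twice, so
$\Psi(x)=\Phi(x)$.

\section{The main result and the core of its proof.}\label{s:main}

\begin{theorem}\label{th:main}
For every $\Delta$ there are constants $C$ and $n_0$ with the following property.
Let $G$ have $n\ge n_0$ nodes and degrees at most $\Delta$. Fix an
$\alpha$-accurate splitting tree with $1\le\alpha\le\ln n$. Suppose that
\[
C\sqrt{\alpha n}\,\ln n\le x\le n,
\]
and let $L=L(x)$.
\begin{enumerate}
\item[(a)] If $r\le x/(2^{13}\alpha L^2)$, then $T(r)\ge e^{\Psi(x)}$.
\item[(b)] If $r\ge2^8\Delta Lx$, then $T(r)\le(n/x)\,e^{\Phi(x)}$. Given the
splitting tree, this bound is achieved by a policy that makes each decision in
polynomial time.
\end{enumerate}
\end{theorem}

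By Lemma~\ref{l:compare}, the difference between walks and trees amounts to at
most a squaring of the ratio $W/r$, apart from logarithmic factors. Near the
CutWidth, one function therefore suffices.

\begin{corollary}\label{cor}
Fix $\epsilon>0$. Consider a sequence of bounded-degree graphs with
$W\ge n^{1/2+\epsilon}$ and splitting trees as in Theorem~\ref{th:main}. Let
$g(n)/\ln n\to\infty$; for example, $g(n)=n$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some constant $K$, we have $\ln T(W/\ln^Kn)=\Omega(g(n))$.
\item[(ii)] For some constant $K$, we have $\Phi(W/\ln^Kn)=\Omega(g(n))$.
\end{enumerate}
\end{corollary}

\begin{proof}
By monotonicity we may take $K\ge1$. If (i) holds, apply part (b) with
$x=W/\ln^{K+2}n$. If (ii) holds, apply Lemma~\ref{l:compare} with $x=W/\ln^Kn$,
and then part (a) at $x'=W/(3\alpha\ln^{2K}n)$.
\end{proof}

\paragraph{Example (continued).}
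Let $k=n^{\gamma+o(1)}$ with $\gamma<1$, and suppose that
$\rho_*=\gamma/(1+\beta)$ exceeds $1/2$. For a budget $r=n^\rho$, the theorem gives
\[
\ln T(n^\rho)\sim
\begin{cases}
(\gamma-\rho)\,k\ln n,&\rho_*<\rho<\gamma,\\
(\rho_*-\rho)\,n\ln n,&1/2<\rho<\rho_* .
\end{cases}
\]
In the first range, the best walk stays in one expander. In the second, it
traverses the chain. Thus extinction becomes slow at budget about $W$, but
becomes exponential in $n$ only at budget about $W^{1/(1+\beta)}$.

\paragraph{Remark.}
Suppose that $W\ge\gamma n$ for a small constant $\gamma$. By
Lemma~\ref{l:thick}(iii), $s^*=\Omega(\gamma n/\log(1/\gamma))$. At
$x=s^*/(3\Delta)$, a walk through a thickest cell gains at least $s^*/\Delta$.
Part (a) therefore gives exponential time for budgets up to order
$\gamma n/\log^3(1/\gamma)$. This recovers the fully infected case of
\cite{DOT17}, where the budget was of order $\gamma^2n$.

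\medskip
The restriction on $x$ in part (b) is necessary, up to logarithmic factors.

\begin{proposition}\label{prop}
There is a sequence of graphs of maximum degree $4$, with $O(1)$-accurate
splitting trees, such that $\Phi(x)=O(\sqrt n\ln n)$ for all $x\ge n^{1/3}$,
while $T(\sqrt n/\ln^2n)\ge e^{\Omega(n)}$.
\end{proposition}

Each half of Theorem~\ref{th:main} compares the controlled epidemic with an
uncontrolled process on a smaller set.

For part (a), a \emph{line system} consists of columns $1,\dots,p$, each a copy
of the time axis. \emph{Arrows} between neighboring columns and \emph{marks} on
columns can appear at finitely many prescribed, distinct times inside each unit
interval. They appear independently, and the times and probabilities repeat with
period one. An \emph{open path} moves forward in time, avoids marks, and may
follow arrows. The \emph{lifetime} $\zeta$ is the largest integer time reached by
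an open path from time $0$.

Suppose that, in each unit interval, column $k$ has a mark with probability at
most $e^{-a_k}$. Suppose also that an arrow from $k$ to $k+1$ appears with
probability at least $e^{-b_k}$, and likewise from $k+1$ to $k$. Put
\[
\eta=\ln\Big(2048\sum_ka_k\Big),\qquad
\Theta=\sum_{k=1}^pa_k-\sum_{k=1}^{p-1}b_k-3\eta p .
\]
If $a_k\ge\max\{1,\eta\}$ for all $k$, we say that the system has \emph{value}
$\Theta$.

\begin{lemma}\label{l:line}
A line system of value $\Theta$ satisfies $\Pr(\zeta<t)\le te^{-\Theta}$ for all
integers $t\ge1$.
\end{lemma}

\begin{lemma}\label{l:dom}
In the setting of Theorem~\ref{th:main}(a), suppose that some node is hard. Under
any policy, the epidemic can be coupled with a line system of value at least
$\Psi(x)+2$ so that $\tau\ge\zeta$.
\end{lemma}

For part (b), let $\delta_i>0$ and $\lambda_{ij}=\lambda_{ji}\ge0$ be indexed by
$\{1,\dots,q\}$. A random sequence of subsets of this set is
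\emph{$(\delta,\lambda)$-controlled} if the following holds. Given any past in
which the current set $\mathcal A$ is nonempty, the next set $\mathcal A'$ either
contains $\mathcal A$ or has the form $\mathcal A-i$, and
\begin{equation}\label{eq:ctrl}
\Pr(\mathcal A'=\mathcal A-i)\ge\delta_i\quad(i\in\mathcal A),\qquad
\Pr(j\in\mathcal A')\le\sum_{i\in\mathcal A}\lambda_{ij}\quad(j\notin\mathcal A).
\end{equation}
The additions may be arbitrarily dependent. Define
\[
Z=\sum_{\mathcal T}|\mathcal T|\,\omega(\mathcal T),\qquad
\omega(\mathcal T)=
\frac{\prod_{ij\in E(\mathcal T)}\lambda_{ij}}{\prod_{i\in\mathcal T}\delta_i},
\]
where $\mathcal T$ ranges over all trees on nonempty subsets of $\{1,\dots,q\}$,
and $|\mathcal T|$ is the number of vertices.

\begin{lemma}\label{l:tree}
A $(\delta,\lambda)$-controlled sequence becomes empty after at most $Z$ steps in
expectation.
\end{lemma}

\begin{lemma}\label{l:policy}
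In the setting of Theorem~\ref{th:main}, let $r=2^8\Delta Lx$. There is a policy,
with polynomial-time decisions, that consists of an initial phase of mean length
at most $16n/r$ followed by operations of conditional mean length at most $24n/r$
each. The operations are the steps of a $(\delta,\lambda)$-controlled sequence
with $Z\le e^{\Phi(x)}$. The epidemic is extinct when this sequence is empty.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
If no node is hard, then $\Psi(x)=0$, and (a) follows from $T(r)\ge n/r$.
Otherwise, Lemmas~\ref{l:line} and~\ref{l:dom} give
\[
\E[\tau]\ge\sum_{t\ge1}(1-te^{-\Theta})^+\ge\frac{e^\Theta-1}{2}\ge e^{\Psi(x)}.
\]
For (b), Lemmas~\ref{l:tree} and~\ref{l:policy} give
$\E[\tau]\le40(n/r)e^{\Phi(x)}$ at $r=2^8\Delta Lx$.
\end{proof}

\section{Proof of Lemma \ref{l:line}.}\label{s:line}

We repeatedly merge two groups of columns that communicate quickly, or turn a
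short-lived group into a relay between its neighbors. Each step loses at most
$3\eta$.

\subsection{Crossings.}

A \emph{window} is a time interval with integer endpoints. Let $S$ be an interval
of columns. A \emph{vertical crossing} of $S$ is an open path inside $S$ that
spans the window. A \emph{horizontal crossing} is an open path inside $S$ and the
window that leads from one end column to the other. These events are increasing
in the arrows and decreasing in the marks, so they are positively correlated by
Harris' inequality. Two open paths cannot exchange their left--right order
without meeting, and at a meeting we can switch from one to the other.

Call $S$ \emph{$A$-stable} if, for every integer $t\ge1$, it lacks a vertical
crossing in a window of length $t$ with probability at most $te^{-A}$. The
\emph{link} between two disjoint intervals is the smallest interval containing
both. A link has \emph{type $(t,B)$} if each of the two directions is crossed in
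a window of length $t$ with probability at least $te^{-B}$. In particular,
$1\le t\le e^B$. For an integer $w\ge t$, independent repetition shows that each
direction is crossed in a window of length $w$ with probability at least
\begin{equation}\label{eq:rep}
1-\exp\big(-\lfloor w/t\rfloor te^{-B}\big)\ge\tfrac14\min\{1,we^{-B}\}.
\end{equation}

We need two ways of joining crossings.

\emph{Horizontal gluing.} Suppose that two consecutive links overlap in an
$A$-stable interval $S$. Suppose that they are crossed, in each direction, with
probabilities at least $\pi$ and $\pi'$ in windows of lengths $w$ and $w'$, where
$w+w'\le e^A/2$. Then their union is crossed in time $w+w'$ with probability at
least $\pi\pi'/2$. Indeed, crossings in two successive windows both meet any
vertical crossing of $S$ over the combined window.

\emph{Vertical gluing.} Suppose that, for $0\le i<M$, an interval has a vertical
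crossing in $[iw,(i+2)w]$ and horizontal crossings in both directions in
$[iw,(i+1)w]$. Then it has a vertical crossing in $[0,Mw]$. Indeed, two successive
vertical crossings either meet or keep their order during their common window. In
the latter case, one of the horizontal crossings leads from the first to the
second.

\subsection{The reduction.}

We maintain a list of disjoint intervals, each with a stability value $A$, and a
type for each link between consecutive intervals. Initially the intervals are the
columns, with values $a_k$, and the links have types $(1,b_k)$. Let $A_*$ be the
smallest current stability value, and let $u=\lfloor e^{A_*}/(16p)\rfloor$.

Each step will shorten the list by one. It will not decrease $A_*$, will not
increase $\sum A$, and will increase the sum of the durations $t$ by at most $4u$.
Since $e^{A_*}\ge e^\eta\ge2048p$, we have $u\ge e^{A_*}/(32p)\ge1$. Every
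duration that a step creates is thus at most $5pu\le e^{A_*}/2$, so horizontal
gluing is always available.

\medskip\noindent
\textbf{Case 1: some link has $B\le A_*-\eta$.}
Choose a link with the least $B$, and let its two intervals have values $A$ and
$A'$. We replace them by the link itself. Put $t^*=\lceil e^B\rceil\le u$ and
$w=\lceil4(A+A')\rceil t^*$. By \eqref{eq:rep}, a given horizontal crossing fails
in time $w$ with probability at most $(3/4)^{4(A+A')}\le e^{-A-A'}$. The two
original intervals are independent, so a vertical crossing fails in time $t$ with
probability at most $t^2e^{-A-A'}$. For $t\ge w$, vertical gluing improves this
bound to
\[
\lceil t/w\rceil(4w^2+2)e^{-A-A'}\le12wt\,e^{-A-A'} .
\]
The right-hand side is also valid for $t<w$. As
$12w\le120(\sum_ka_k)e^B\le e^{B+\eta}$, the new interval is
$(A+A'-B-\eta)$-stable. This value is at least $A_*$.

Consider an adjacent link of type $(t',B')$, and put $w'=\max\{t',t^*\}$. Since
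$B'\ge B$, we have $w'\le2e^{B'}$. By \eqref{eq:rep}, this link is crossed in time
$w'$ with probability at least $w'e^{-B'}/8$. Glue it to the chosen link, which is
crossed in time $t^*$ with probability at least $1/4$. The extended link has type
$(w'+t^*,B'+\ln128)$, and its duration has grown by at most $2u$. There are at most
two adjacent links. Hence $\sum A-\sum B$ falls by at most
$\eta+2\ln128\le3\eta$.

\medskip\noindent
\textbf{Case 2: every link has $B>A_*-\eta$.}
Remove from the list an interval of value $A_*$. If it is at an end, discard its
link as well, which loses at most $\eta$. Otherwise, let its two links have types
$(t_\pm,B_\pm)$, and put $w_\pm=\max\{t_\pm,u\}\le e^{B_\pm+\eta}$. By
\eqref{eq:rep} and horizontal gluing, their union is crossed in time
$t=w_-+w_+$ with probability at least
\[
\frac{w_-w_+}{32}\,e^{-B_--B_+-2\eta}
\ge\frac{t}{2048p}\,e^{A_*-B_--B_+-2\eta},
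\]
where we used $w_-w_+\ge ut/2$. The new link has type $(t,B_-+B_+-A_*+3\eta)$.
The loss is $3\eta$, and the total duration grows by at most $2u$.

\medskip
After $p-1$ steps, a single interval remains, and it is $\Theta$-stable. This
proves the lemma.

\section{Proof of Lemma \ref{l:dom}.}\label{s:dom}

We may take $r=x/(2^{13}\alpha L^2)$, since a policy need not use its whole
budget. For large $n$, we have $1\le r\le x-1$ and $11\le L\le\ln n$.

\subsection{Sites.}

For $j\ge1$, a \emph{site of level $j$} is a maximal cell with
$\sigma\ge2^{j-10}x$. A cell that qualifies at several levels counts as a separate
site at each. Sites of the same level are disjoint, and every site lies in one of
level $1$. No level exceeds $L$, because $\sigma\le\Delta n$. A hard node $v$ lies
in at least $9+\log_2(s(v)/x)$ sites. By \eqref{eq:acc}, a site $P$ of level
$j(P)$ satisfies
\begin{equation}\label{eq:site}
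c_P(A)\ge2^{j(P)+3}L^2r\,\frac{\min\{|A|,|P\setminus A|\}}{|P|},
\qquad A\subseteq P.
\end{equation}

Fix a walk of gain $\Psi(x)$ that visits a hard node. Let $Q_1,Q_2,\dots$ be the
level-$1$ sites that it visits, in order of first visit, and let $U$ be their
union. List all sites inside $Q_1$, then all sites inside $Q_2$, and so on. These
$p$ sites will be the columns, and we ignore all others. Summing
Lemma~\ref{l:thick}(i) over the levels gives
\begin{equation}\label{eq:p}
p\le2^{10}\Delta|U|/x .
\end{equation}

Let $D$ be the sum of $1+\operatorname{diam}G[Q_i]$ over all $i$. By
Lemma~\ref{l:thick}(i), $D=O(\alpha n(\ln n)/x)$. Suppose that the walk pays $m_i$
nonzero tolls between its first visits to $Q_i$ and $Q_{i+1}$. Then every node of
$Q_i$ is within distance $m_i+D$ of every node of $Q_{i+1}$. To see this, contract
the level-$1$ sites and erase the loops of that part of the walk. Each remaining
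free edge enters a new site, and each site is traversed at most once.

For the $k$th pair of consecutive columns, put $d_k=m_i+D$ if the pair passes from
$Q_i$ to $Q_{i+1}$, and $d_k=D$ otherwise.

\subsection{Rounds.}

Let $H_P$ be the number of healthy nodes in $P$, and let $l_P=\lceil|P|/L\rceil$.
For large $C$, we have $l_P\ge\sqrt n$. Call $P$ \emph{calm} if $H_P\le2l_P$.

We keep a set of \emph{live} sites, initially all of them. A live site \emph{dies}
when $H_P$ reaches $|P|-l_P$. Time is divided into rounds, and all live sites are
calm at the start of each. The rounds cycle through the $2(p-1)$ ordered pairs
$(P,P')$ of neighboring columns. A round has two parts.
\begin{enumerate}
\item[a)] \emph{Trial.} If $P$ is live, wait until a recovery occurs anywhere or
$P'$ is fully infected. In the latter case the trial \emph{succeeds}, and $P'$ is
declared live. If $P$ is not live, skip this part.
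\item[b)] \emph{Settling.} Wait for the first positive multiple of $n$ time units
at which all sites that are still live are calm.
\end{enumerate}
A trial contains at most one recovery. So no site dies during it, and every live
site has $H_P\le2l_P+1$ when settling begins.

\subsection{The probability that a trial succeeds.}

An event of rate at least $c$ precedes the next recovery with probability at least
$c/(c+r)$. The infection therefore reaches $P'$ before any recovery with
probability at least $(1+r)^{-d_k}\ge x^{-d_k}$. Let $N=|P'|$. By \eqref{eq:site}
and the inequality $\ln(1+z)\le\sqrt z$, it then fills $P'$ before any recovery
with probability at least
\[
\prod_{i=1}^{N-1}\Big(1+\frac{N}{16L^2\min\{i,N-i\}}\Big)^{-1}
\ge\exp\Big(-\frac1{2L}\sum_{i\le N/2}\sqrt{N/i}\Big)\ge e^{-N/L}.
\]
In either direction, a trial from a live site thus succeeds with conditional
probability at least $e^{-b_k}$, where
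\begin{equation}\label{eq:b}
b_k=d_k\ln x+(|P|+|P'|)/L .
\end{equation}

\subsection{The probability that several sites die.}

Condition on the past at the start of a settling period, and call that time $0$.
Let $\mathcal S$ be a nonempty set of live sites, and put
$\epsilon_P=2^{3l_P+4-|P|}$. We claim that
\begin{equation}\label{eq:die}
\Pr(\text{all sites in $\mathcal S$ die in this period})
\le\frac12\prod_{P\in\mathcal S}\epsilon_P .
\end{equation}
The sites are nested, so one recovery can help to kill several of them. This is
offset by the growth of \eqref{eq:site} with the level.

Let $X_P=(H_P-l_P)^+$, frozen when $P$ dies. While $P$ is live and $X_P\ge1$,
infections in $P$ occur at rate at least $2^{j(P)+3}Lr$. For $0\le t\le n^3$,
define
\[
z=2^Lr(n^3-t),\qquad
M_t=\prod_{P\in\mathcal S}(2^{X_P}+z),\qquad
\pi_P=\frac{2^{X_P}}{2^{X_P}+z}.
\]
We bound the drift of $M_t$, divided by $M_t$. Sums and products below are over
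the sites of $\mathcal S$ that are still live.

The sites containing a node $v$ have distinct levels. A recovery at $v$ therefore
multiplies $M_t$ by at most
\[
\prod_{P\ni v}(1+\pi_P)\le1+\sum_{P\ni v}2^{j(P)-1}\pi_P .
\]
So recoveries contribute at most $r\sum_P2^{j(P)-1}\pi_P$. An infection at $v$
multiplies $M_t$ by
\[
\prod_{P\ni v:\,X_P\ge1}(1-\pi_P/2)\le1-\frac1{2L}\sum_{P\ni v:\,X_P\ge1}\pi_P,
\]
since there are at most $L$ factors. So infections contribute at most
$-r\sum_{P:\,X_P\ge1}2^{j(P)+2}\pi_P$. Finally, the decrease of $z$ contributes at
most $-2^Lr\sum_{P:\,X_P=0}\pi_P$. The total is nonpositive, and $M_t$ is a
supermartingale.

For large $n$, each factor of $M_0$ is at most $2^{l_P+2}$. The factor of a dead
site is at least $2^{|P|-2l_P}$. Hence all sites of $\mathcal S$ die by time $n^3$
with probability at most $\prod_{P\in\mathcal S}(\epsilon_P/4)$.

It remains to bound the length of the period. For a single site, let $Y=2^{X_P}$
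while $P$ is live, and $Y=0$ afterwards. The drift of $Y$ is at most $2r-rY$. From
any state, its mean after $n$ time units is therefore at most
$2+2^ne^{-rn}\le3$. At that time, the site is live but not calm with probability
at most $3\cdot2^{-l_P}$. By a union bound, the period ends at each multiple of
$n$ with conditional probability at least $1/2$. It lasts longer than $n^3$ with
probability at most $2^{-n^2}$, which is at most
$\prod_{P\in\mathcal S}(\epsilon_P/4)$ because $\sum_P|P|\le nL$. Adding the two
bounds proves \eqref{eq:die}.

\subsection{Completing the proof of Lemma \ref{l:dom}.}

For each round, the line system has one possible arrow, from $P$ to $P'$, present
with probability $e^{-b_k}$. It is followed by independent marks, with probability
$\epsilon_P$ on column $P$. A cycle of $2(p-1)$ rounds forms one unit interval.

Since $\sum_P\epsilon_P\le1/2$, the set of marked columns equals a given nonempty
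$\mathcal S$ with probability at least $\frac12\prod_{P\in\mathcal S}\epsilon_P$.
By \eqref{eq:b} and \eqref{eq:die}, we can generate the arrows and marks round by
round, with their prescribed conditional laws, so that two properties hold. An
arrow from a live site is present only if the trial succeeds, and every site that
dies is marked. By induction, every column reached by an open path from time $0$
at the end of a round is live. A live site contains infected nodes, and each round
lasts at least $n$ time units. Thus $\tau\ge\zeta$.

For column $P$ we may take
\[
a_P=-\ln(2p\epsilon_P)=|P|(1-3/L)\ln2-O(\ln n).
\]
Then $\eta=O(\ln n)$ and $a_P\ge\eta\ge1$. Each site occurs in at most two of the
terms \eqref{eq:b}, and $3\ln2+2<4.1$. Therefore
\[
\Theta\ge\sum_P|P|\Big(\ln2-\frac{4.1}{L}\Big)
-p\big(D\ln x+O(\ln n)\big)-\sum_im_i\ln x .
\]
By \eqref{eq:p}, the middle term is $|U|\cdot O(\alpha n\ln^2n/x^2+(\ln n)/x)$,
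which is at most $0.2|U|$ for large $C$ and $n$. Charge $0.2$ to each node of $U$.
A node that lies in $\nu$ sites, where $1\le\nu\le L$, then contributes
$\nu(\ln2-4.1/L)-0.2$. This is positive, as $L\ge11$. For a hard node it is at
least
\[
\ln(s(v)/x)+9\ln2-4.3\ge\ln(s(v)/x)+1 .
\]
The set $U$ contains every hard node of the walk, and at least $x/\Delta\ge2$ hard
nodes in all. The sum $\sum_im_i\ln x$ is at most the toll of the walk. Hence
$\Theta\ge\Psi(x)+2$.

\section{Proof of Lemma \ref{l:tree}.}\label{s:tree}

Consider the ordinary contact process on $\{1,\dots,q\}$, in which $i$ recovers at
rate $\delta_i$ and infects $j$ at rate $\lambda_{ij}$. Let $f(\mathcal A)$ be its
expected time to extinction from $\mathcal A$. Construct the process for all
initial sets from the same Poisson arrows and recovery marks \cite{Liggett}. The
extinction time from $\mathcal A$ is then the maximum of the extinction times from
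its elements. Hence $f$ is nondecreasing and submodular. In particular, for
$\mathcal A'\supseteq\mathcal A$,
\[
f(\mathcal A')-f(\mathcal A)\le
\sum_{j\in\mathcal A'\setminus\mathcal A}\big(f(\mathcal A+j)-f(\mathcal A)\big).
\]
By \eqref{eq:ctrl}, one step of the controlled sequence changes $f$ in expectation
by at most
\[
\sum_{j\notin\mathcal A}\sum_{i\in\mathcal A}\lambda_{ij}
\big(f(\mathcal A+j)-f(\mathcal A)\big)
-\sum_{i\in\mathcal A}\delta_i\big(f(\mathcal A)-f(\mathcal A-i)\big).
\]
This is the generator of the contact process applied to $f$, so it equals $-1$.
The expected number of steps is therefore at most
$f(\{1,\dots,q\})\le\sum_if(\{i\})$.

To bound $f(\{i\})$, grow a tree rooted at $i$ from the same arrows and marks. An
arrow from a vertex of the tree to a vertex outside it adds the latter as a child.
A mark removes a vertex only if that vertex has no children. The tree always
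contains the infected set. If we add a transition from the empty tree to $\{i\}$
at rate one, the tree process is reversible, with weight $\omega(\mathcal T)$ for
$\mathcal T$ and weight $1$ for the empty tree. Its mean time from $\{i\}$ to the
empty tree is thus $\sum_{\mathcal T\ni i}\omega(\mathcal T)$. Summing over $i$
gives $Z$.

\section{Proof of Lemma \ref{l:policy}.}\label{s:policy}

The policy confines the infection to neighborhoods of the thick cells and tries to
clear them one at a time. When confinement fails, it retreats to a nearby small
cut. Put $y=16x$, so that $r=16\Delta Ly$, and define
\[
h_0=\lceil\Delta n/y\rceil,\qquad
h=\lceil(h_0+3)\ln y\rceil,\qquad
N_*=\lceil h\log_2y\rceil .
\]
For large $C$ and $n$, the assumption $x\ge C\sqrt n\ln n$ gives
\begin{equation}\label{eq:par}
\Delta N_*\le y,\qquad 5h_0\ln x\le y/\Delta,\qquad
2^h\ge2n+1,\qquad h\le n\le y^2 .
\end{equation}
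The definition of $h$ also gives $y^{3-h}\le x^{-(h+h_0)}$.

\subsection{Blocks.}

Call $v$ \emph{heavy} if $s(v)\ge y$. The heavy nodes are partitioned into the
maximal cells with $\sigma\ge y$, which we call \emph{pieces}. Each piece is
connected and has at least $y/\Delta$ nodes.

Neighborhoods of different radii around a set have disjoint sets of boundary
edges. Among any $h_0+1$ consecutive radii, one therefore gives a cut of at most
$y$. Choose such a neighborhood of the set of heavy nodes, of radius at most
$h_0$. Its connected components are the \emph{blocks}, numbered $1,\dots,q$. Every
union of blocks has cut at most $y$. Let $G^*$ be the multigraph obtained by
contracting each block, and let $d$ be its distance.

\subsection{Sweeps.}

Let $K'\subseteq K$ be bags of cut at most $y$, and suppose that $I_t\subseteq K$.
A \emph{sweep} from $K$ to $K'$ tries to confine the infection to $K'$.

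Throughout the sweep, rate $r/2$ is given to an infected node outside $K$ at the
largest distance from $K$ in $G$, if there is one. Call this half of the budget
the \emph{guard}. Let $N_j$ count the infected nodes at distance at least $j$ from
$K$. A \emph{breach} occurs, and ends the sweep, if $N_h\ge1$ or $N_1=N_*$. Since
the guard cures a farthest node, the occupied distances always form an interval
starting at $1$. A breach therefore requires $N_1\ge h$.

The other half of the budget removes the nodes of $K\setminus K'$ in our fixed
order. Let $B$ be the current bag, initially $K$, and let $v$ be the next node.
Put $N=|I_t\setminus(B-v)|$, which is initially at most $1$. Give rate $r/2$ to an
infected node of $K\setminus(B-v)$, if there is one. The step succeeds when $N=0$,
and $B$ is then replaced by $B-v$. The step fails when $N=2$ if $v$ is heavy, and
when $N=h$ otherwise.

The sweep \emph{succeeds} if all its steps do. After a failed step, only the guard
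continues, until $I_t\subseteq K$ or a breach occurs.

\medskip\noindent
\emph{Success.} Both $B$ and $B-v$ have the form $K'\cup(K\cap F)$, where $F$ is a
bag from Lemma~\ref{l:thick}(ii). Their cuts are thus at most
$2y+L\max\{s(v),y\}\le2L\max\{s(v),y\}$.

If $v$ is not heavy, $N$ increases at rate at most $2Ly+\Delta h\le r/4$ and
decreases at rate at least $r/2$. The step then fails with probability at most
$1/(2^h-1)\le1/(2n)$. If $v$ is heavy, the step succeeds with probability at least
$(r/2)/(r/2+2Ls(v))\ge y/(2s(v))$. Hence
\begin{equation}\label{eq:succ}
\Pr(\text{success})\ge
\frac12\prod_{v\in K\setminus K',\ v\text{ heavy}}\frac{y}{2s(v)} .
\end{equation}

\noindent
\emph{Length.} Each step has mean length at most $4/r$. Before a breach,
infections outside $K$ occur at rate at most $y+\Delta N_*\le r/8$. The period
after a failed step starts with $N_1\le h$, so its mean length is at most $4h/r$.
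A sweep therefore has mean length at most $8n/r$.

\medskip\noindent
\emph{Breach.} Consider the potential
\[
R=\sum_{j=1}^hy^j(2^{N_j}-1).
\]
If no node outside $K$ is infected, its drift is at most $y\,c(K)\le y^2$.
Otherwise, let $m<h$ be the largest occupied distance. For $j\le m$, the count
$N_j$ decreases at rate $r/2$ and increases at rate at most $r/8$. The $j$th term
then has drift at most $-y^j2^{N_j}r/8$. Term $m+1$ has drift at most
$y^{m+1}\Delta N_m\le y^m2^{N_m}r/8$, and later terms have none. So the drift of
$R$ never exceeds $y^2$. Initially $R=0$, and at a breach $R\ge y^h$. Consequently,
\begin{equation}\label{eq:breach}
\Pr(\text{breach})\le y^{2-h}\cdot\frac{8n}{r}\le\frac12y^{3-h}
\le\frac12x^{-(h+h_0)} .
\end{equation}

\subsection{Operations.}

A \emph{repair} starts from a bag $K\supseteq I_t$ of cut at most $y$ that splits
no block. It sweeps from $K$ to the union of the blocks inside $K$, and repeats
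until a sweep succeeds. After each breach, $K$ is first \emph{enlarged}: it is
replaced by its neighborhood in $G^*$ of some radius in $[h,h+h_0]$ with cut at
most $y$. The new bag contains all infected nodes.

The sweeps of a repair remove no heavy nodes. By \eqref{eq:succ}, a repair uses at
most two sweeps in expectation. By \eqref{eq:breach}, from the start of any of its
sweeps, another breach precedes success with probability at most $x^{-(h+h_0)}$.

The initial phase is a repair from $K=V$. Afterwards, the policy keeps a set
$\mathcal A$ of blocks whose union contains $I_t$, initially all of them. An
\emph{operation} picks $i\in\mathcal A$ uniformly at random, and sweeps from the
union of $\mathcal A$ to the union of $\mathcal A-i$. There are three outcomes.
\begin{enumerate}
\item[a)] If the sweep succeeds, then $\mathcal A'=\mathcal A-i$.
\item[b)] If it fails without a breach, then $\mathcal A'=\mathcal A$.
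\item[c)] After a breach, the bag is enlarged and a repair follows. Then
$\mathcal A'$ consists of the blocks inside the final bag $K$.
\end{enumerate}
The mean lengths are as claimed, and every decision requires only distances and
cuts.

An operation has at least $b$ breaches with probability at most $x^{-b(h+h_0)}$.
Each breach extends the bag by distance at most $h+h_0$ in $G^*$. Hence
$\Pr(j\in\mathcal A')\le x^{-d(\mathcal A,j)}$. Together with \eqref{eq:succ}, this
gives \eqref{eq:ctrl} with
\[
\lambda_{ij}=x^{-d(i,j)},\qquad
\delta_i=\frac1{2q}\prod_{v\text{ heavy in block }i}\frac{8x}{s(v)} .
\]

\subsection{Bounding $Z$.}

Let $\mathcal T$ be a tree on $k$ blocks with $\omega(\mathcal T)>0$, and let
$\ell=\sum_{ij\in E(\mathcal T)}d(i,j)$. These blocks are joined in $G^*$ by a
tree $\mathcal T^*$ with at most $\ell$ edges, all of whose leaves are blocks. Let
$\mathcal B$ be the set of all blocks on $\mathcal T^*$. The other vertices have
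degree at least two, so the degrees of the blocks sum to at most $2|\mathcal B|$.

Every node of a block is within distance $h_0$ of a piece of that block. A block
with $m$ pieces therefore contains $m-1$ paths, each of at most $2h_0+1$ edges,
that connect its pieces. Each edge of $\mathcal T^*$ that ends in the block can be
joined to a piece by at most $h_0$ further edges. Edges inside pieces are free.

We obtain a connected subgraph of $G$ that contains every piece in $\mathcal B$.
It has at most $\ell$ edges with a toll, plus $5h_0$ for each piece. By
\eqref{eq:par}, the latter cost at most $1$ per heavy node. A spanning tree of this
subgraph gives
\[
\Phi(x)\ge\sum_{v\text{ heavy in }\mathcal B}\Big(\ln\frac{s(v)}x-1\Big)-\ell\ln x .
\]
All summands are positive, so we may keep only the blocks of $\mathcal T$. Each of
them has at least $y/\Delta$ heavy nodes, and $\ln8\ge2$. Thus
$\omega(\mathcal T)\le e^{\Phi(x)}(2qe^{-y/\Delta})^k$. There are
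$\binom qkk^{k-2}$ trees on $k$ blocks, and $\binom qkk^{k-1}\le(eq)^k$. For large
$n$, we conclude that
\[
Z\le e^{\Phi(x)}\sum_{k\ge1}\big(2eq^2e^{-y/\Delta}\big)^k\le e^{\Phi(x)} .
\]

\section{Proof of Proposition \ref{prop}.}\label{s:sharp}

Below $\sqrt n$, a graph has room for more long paths than the controller can
defend at once. Let $k$ be a power of two, and take a complete binary tree with
$k$ leaves. Attach to each leaf an \emph{arm}, consisting of a path of $k$ nodes
followed by a cubic expander with $k$ nodes. Then $n=\Theta(k^2)$.

As in the Example, there is an $O(1)$-accurate splitting tree with thickness at
most $4k$ on the expanders and $O(1)$ elsewhere. For $x\ge n^{1/3}$, the prizes of
an expander sum to at most $k\ln x$, which is less than the toll of its path. A
tree with positive gain thus meets only one expander, and $\Phi(x)=O(k\ln k)$.

Now fix any policy with $r=\sqrt n/\ln^2n$. Call an expander \emph{sick} if at
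most $k/2$ of its nodes are healthy. Its number of healthy nodes rises at rate at
most $r$, and falls at rate at least $4r$ while it lies in $[k/4,3k/4]$. Up to the
time at which they reach $3k/4$, these numbers are therefore dominated by
independent random walks with those rates, reflected at $k/4$. The usual
exponential bounds for such walks give a constant $c>0$ with two properties.
\begin{enumerate}
\item[(i)] Of any $j$ given sick expanders, none is sick $n$ time units later with
probability at most $e^{-ckj}$.
\item[(ii)] A fully infected expander stays sick for $n$ time units with
probability at least $1-e^{-ck}$.
\end{enumerate}

Let $b=\lceil100\ln k\rceil$. We claim that if each of some set of arms has at
least $b$ infected nodes, then with probability at least $1/2$ all but $k/10$ of
them become fully infected at some time within $16k$. Use consecutive stages of
length $4N$, for $N=b,2b,4b,\dots$ with $N<2k$. An arm that is neither healthy nor
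fully infected gains infections at rate at least one. Outside an event of total
probability $o(1)$, each stage has at most $8rN$ recoveries, and each arm that
stays mixed throughout the stage gains at least $2N$ infections. At most $8r$ arms
then have $N$ or more recoveries in the stage. Any other arm that starts it with
at least $N$ infected nodes becomes fully infected or ends it with at least $2N$.
In all, $O(r\ln k)\le k/10$ arms are lost, which proves the claim.

Suppose that at least $k/4$ expanders are sick. By the claim, with probability at
least $1/2$ some arm becomes fully infected within time $16k$. From that moment,
with probability at least $e^{-O(r\ln k)}$, there is no recovery for a time
$O(\ln k)$, during which the infection covers the binary tree and the first $b$
nodes of every arm. Apply the claim again, and then (ii). At time $n$, at least
$k/2$ expanders are sick with probability at least
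$\pi=e^{-O(r\ln k)}=e^{-o(k)}$.

Observe the number $S$ of sick expanders at times $0,n,2n,\dots$, and put
$\theta=e^{-ck/3}$ and $Y=\theta^{-(k/2-S)^+}$. By (i), $S$ drops by $j$ or more in
one step with probability at most $(ke^{-ck})^j\le\theta^{2j}$. While $S\ge k/4$,
the next value of $Y$ therefore has conditional mean at most
\[
1+Y\Big(1-\pi+\sum_{j\ge1}\theta^j\Big)\le1+Y .
\]
Initially $Y=1$, and $Y\ge\theta^{-k/4}$ once $S<k/4$. The expected number of steps
until then is at least $\theta^{-k/4}-1=e^{\Omega(n)}$, and the epidemic is alive
at all earlier steps.

\section{Conclusions.}\label{s:con}

For bounded degrees and budgets a polylogarithmic factor above $\sqrt n$, we have
placed the exponent of the optimal extinction time between the values of two
prize-collecting problems, up to logarithmic factors in the budget. Cuts determine
which regions are hard to clear. Distances determine which of those regions must
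be cleared together.

Two questions remain. The first is to close the gap between walks and trees. We
expect that this requires the cost of reigniting a cleared region, which a walk
pays only a bounded number of times but a branching structure may pay repeatedly.
The second concerns budgets below $\sqrt n$, a range that includes the slow regime
of bounded-degree planar graphs. Proposition~\ref{prop} shows that many parallel
paths can then be crossed far more cheaply than their tolls suggest. A formula for
that range will have to price such paths jointly.

\appendix
\section{Proof of Lemma \ref{l:thick}.}

(i) A split cuts at most $\Delta$ edges per node of its smaller part, so
$\sigma(P)\le\Delta|P|$. Put $z=x/(\alpha\Delta|P|)\le1$. By \eqref{eq:acc}, a ball
in $G[P]$ with at most $|P|/2$ nodes grows by a factor of at least
$1+z\ge e^{z/2}$ when its radius increases by one. Every ball therefore exceeds
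$|P|/2$ nodes at some radius at most $1+2\ln(n/2)/z\le2(\ln n)/z$. Any two such
balls intersect.

(ii) Cells are intervals, so every edge of the cut in question is cut by the split
of a cell that contains $v$. Let $P_1\supset\dots\supset P_m$ be the cells that
contain $v$ and have at least $x/\Delta$ nodes. For $i<m$, the split of $P_i$ cuts
at most
\[
s(v)\Big(1-\frac{|P_{i+1}|}{|P_i|}\Big)\le s(v)\ln\frac{|P_i|}{|P_{i+1}|}
\]
edges. The split of $P_m$, if any, cuts at most $s(v)/2$. The remaining splits take
place inside a single cell of fewer than $x/\Delta$ nodes, which has at most $x/2$
edges. The total is at most $(1+\ln(\Delta n/x))\max\{s(v),x\}$.

(iii) The upper bound on $W$ is part (ii) with $x=s^*$. For the lower bound, let
$P$ be a cell with $\sigma(P)=s^*$. An order of width $W$ has a final segment that
contains exactly $\lfloor|P|/2\rfloor\ge|P|/3$ nodes of $P$. By \eqref{eq:acc},
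its cut is at least $s^*/(3\alpha)$.

\end{document}
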